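# Hidden State Privacy of Cyclic Block Coordinate Descent on Strongly Convex Losses: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when hiding the iterates keeps the privacy loss of noisy cyclic block coordinate descent bounded on jointly $\lambda$-strongly convex, $\beta$-smooth losses. Take $p\ge2$ blocks, constant noise, and any constant step size $0<\eta\le 2/(\lambda+\beta)$. The worst-case Rényi privacy loss, over all such losses and all dimensions, is bounded in the number of epochs if and only if
$$\frac{\beta}{\lambda}<\frac{\sqrt p+1}{\sqrt p-1}.$$
For full-batch training, the worst case equals the composition bound at and above this threshold, and we determine it within a factor of 20 below it.

Strictly above the threshold, if one update has signal-to-noise ratio at most 1, a dimension logarithmic in the number of updates suffices to approach full-batch composition in hypothesis-testing power. For runs started near the minimizer, this order of dimension cannot be improved in general. The same example shows that the cyclic block Langevin algorithm, at a fixed step size, can need $e^{\Theta(d)}$ sweeps to reach its stationary law in dimension $d$. Our results also show that the convergent accountant proposed by Chen and Liu for multi-convex problems fails even under joint strong convexity.

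## 1 Introduction

The composition theorem charges a private training algorithm for every iterate, although usually only the last one is released. Under the hidden state assumption, the adversary sees the last iterate alone. For noisy gradient descent on smooth, strongly convex losses, the privacy loss then stays bounded however long training lasts, in every dimension and for every condition number [Chourasia et al., 2021, Ye and Shokri, 2022].

Chen and Liu [2025] propose to extend this guarantee to multi-convex losses through block coordinate descent. Their algorithm, DP-MBCD, takes a noisy gradient step in one block at a time. Each step solves a convex subproblem, so they bound the privacy loss of each block separately and add the bounds.

We ask how far such a guarantee can go in the favorable case of a loss that is *jointly* strongly convex and smooth. Updating all blocks at once is then known to give bounded privacy loss. We show that updating them in turn can remove the entire benefit of hiding the iterates. Our contributions, for constant noise and any constant step size $\eta\le2/(\lambda+\beta)$, are as follows:

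- **A sharp threshold (Theorem 4.3).** The worst-case privacy loss over all dimensions is bounded exactly when $\beta/\lambda<(\sqrt p+1)/(\sqrt p-1)$. The threshold is about $5.83$ for two blocks and $1.22$ for a hundred, and reducing the step size does not move it. At and above it, full-batch composition is exactly tight.
- **An example of optimal dimension (Theorems 4.4 and 4.5).** Strictly above the threshold, with signal-to-noise ratio at most 1 per update, $O(\log T)$ parameters suffice to nearly attain full-batch composition over $T$ updates. The data enter the loss only through a linear term. For runs started near the minimizer, logarithmic dimension is necessary in general.
- **Exponentially slow mixing (Corollary 4.6).** From starts near the minimizer, the cyclic block Langevin algorithm mixes in $O(\log d)$ sweeps below the threshold. Strictly above it, the worst case is $e^{\Theta(d)}$ sweeps.

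The cause is the noise itself. In high dimension, the noise accumulated in the iterate reveals which block will be updated next. One fixed loss can therefore present a different Hessian to each block update.

**Terminology and Notation** Privacy loss means the Rényi divergence $D_\alpha$, of order $\alpha>1$, between the output laws on neighboring datasets [Mironov, 2017]. We write $\|\cdot\|$ for Euclidean and operator norms, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function. A function is $L$-smooth if its gradient is $L$-Lipschitz. Appendix A lists the recurring symbols.

## 2 Related Works

**Hidden State Assumption.** Feldman et al. [2018] introduced privacy amplification by iteration. Convergent bounds are known for strongly convex losses [Chourasia et al., 2021, Ye and Shokri, 2022] and for convex losses on bounded domains [Altschuler and Talwar, 2022]. Bok et al. [2024] give the exact bound for strongly convex noisy gradient descent. Our upper bound adapts their shifting arguments to a block maximum norm. Our lower bounds use a biased random walk, as does the lower bound of Altschuler and Talwar [2022].

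**Limits of Amplification.** Annamalai [2024] and Nasr et al. [2025] construct objectives for which the last iterate of DP-SGD is essentially as informative as the whole trajectory. Annamalai stores a running likelihood ratio in the iterate, and we use this idea too. Those objectives are non-convex and obey no smoothness bound. Ours lie in the class for which gradient descent has its strongest amplification guarantees.

**Block Coordinate Descent.** Without noise, the cyclic method converges linearly on our class [Beck and Tetruashvili, 2013]. Mangold et al. [2022] analyze private coordinate descent by composition. Chen and Liu [2025] is the closest work to ours, and Section 5 compares the two.

**Block Sampling.** Ding et al. [2021] study Langevin updates of random coordinates, and Burns et al. [2025] also treat cyclic blocks. Their discrete-time bounds measure distance to the target and contain a bias term. We study convergence to the algorithm's own stationary law, which is fast for full gradient updates [Altschuler and Talwar, 2023]. Bou-Rabee [2026] obtains slow mixing of kinetic Langevin schemes from cycles of the noise-free dynamics. Our noise-free dynamics have no cycles.

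**Borrowed Tools.** Scans of incompatible conditional laws have stationary laws that depend on the scan order [Heckerman et al., 2000], and we turn this effect into a clock. Storing a real number on a long curve in a sphere is an idea from analog coding [Vaishampayan and Costa, 2003]. We join the pieces of our loss with the extension theorem of Wells [1973].

## 3 Preliminary

### 3.1 Private Strongly Convex Problem and Block Coordinate Descent

The parameter $\theta=(\theta_1,\dots,\theta_p)\in\mathbb R^d$ has $p\ge2$ blocks. Datasets have $n$ records, and neighbors differ in one record. Fix $0<\lambda<\beta$ and $S_g>0$.

**Assumption 3.1.** For every record $z$, the loss $f(\cdot\,;z)$ is $\lambda$-strongly convex and $\beta$-smooth on $\mathbb R^d$. For every block $i$, point $\theta$, and records $z,z'$, we have $\|\nabla_i f(\theta;z)-\nabla_i f(\theta;z')\|\le S_g$.

Each of $K$ epochs splits the records into $B=n/b$ batches of size $b$. This schedule is fixed, or is random and independent of the data and the noise. Full-batch training is the case $B=1$. For each batch, with average loss $f_{\mathcal B}$, the algorithm makes one *sweep*: for $i=1,\dots,p$ in turn,
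$$\theta_i\leftarrow \operatorname{Prox}_{\eta,r_i}\big(\theta_i-\eta\nabla_i f_{\mathcal B}(\theta)+\mathcal N(0,\sigma^2\mathbf I)\big). \tag{1}$$
Here $0<\eta\le2/(\lambda+\beta)$, and each $r_i$ is a closed proper convex regularizer. The initial point does not depend on the data. The output is the iterate after all $T=pBK$ block updates.

This is DP-MBCD with blocks updated sequentially, constant noise, no auxiliary parameters, and inactive clipping. Our lower bounds use $r_i=0$. Put
$$m=\frac{\beta+\lambda}2,\qquad L=\frac{\beta-\lambda}{\beta+\lambda},\qquad h=\eta m\in(0,1],\qquad \rho=\sqrt p\,L,$$
$$\Delta=\frac{\eta S_g}{b},\qquad \gamma=\frac\Delta\sigma,\qquad \varepsilon_0=\frac{\alpha\gamma^2}2 .$$
The threshold $\beta/\lambda=(\sqrt p+1)/(\sqrt p-1)$ corresponds to $\rho=1$.

A function $m(\frac12\|\theta\|^2-g(\theta))$ is $\lambda$-strongly convex and $\beta$-smooth exactly when $g$ is $L$-smooth. All our examples have the form
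$$f(\theta;z)=m\Big(\tfrac12\|\theta\|^2-g(\theta)\Big)-zS_g\sum_{i=1}^p a_i,\qquad z\in\{0,1\}, \tag{2}$$
where $g$ is $L$-smooth and $a_i$ is one coordinate of block $i$, called its *sensor*. The dataset $D$ is all zeros, and $D'$ has a single one. Update (1) becomes
$$\theta_i\leftarrow(1-h)\theta_i+h\nabla_i g(\theta)+\text{input}. \tag{3}$$
Under $D$, the input is Gaussian noise. Under $D'$, the sensor also receives $\Delta$ in $pK$ of the $T$ updates.

### 3.2 Case Study: Two Blocks

Consider the quadratics
$$f_1(x,y)=\tfrac m4\big[(x-y)^2+2y^2\big],\qquad f_2(x,y)=\tfrac m4\big[(x-y)^2+2x^2\big].$$
Both have condition number $3+2\sqrt2$, the threshold for $p=2$.

Suppose that $x$ were updated with $f_1$ and $y$ with $f_2$. The term pulling toward the origin would always act on the block that is standing still. Each update would only move one block toward the other. The pair would perform a random walk along the line $x=y$, and a small bias from one record would accumulate indefinitely.

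The algorithm uses the same loss for both updates. The main task is therefore to make one strongly convex function imitate this alternation.

## 4 Limits of Hidden State Privacy for Block Coordinate Descent

### 4.1 Switched Update Scheme

Given functions $g_1,\dots,g_p$ on $(\mathbb R^k)^p$, the *switched recursion* is (3) with $g_i$ in place of $g$ whenever block $i$ is updated. Our first lemma shows that switching gains a factor $\sqrt p$. For $w\in(\mathbb R^k)^p$ with block average $\bar w$, define
$$c_\pm=\frac{\sqrt p\pm1}{2\sqrt p},\qquad w^\pm=\frac{\sqrt p\,\bar w\pm w_i}{\sqrt p\pm1}.$$
Each $w^\pm$ is an affine combination of the blocks. Also $c_++c_-=1$ and $c_+w^++c_-w^-=\bar w$.

**Lemma 4.1 (Gain from switching).** If $U:\mathbb R^k\to\mathbb R$ is $\nu$-smooth, then
$$G_i^U(w)=\sqrt p\,\big[c_+U(w^+)-c_-U(w^-)\big]$$
is $(\nu/\sqrt p)$-smooth, and $\nabla_iG_i^U(w)=c_+\nabla U(w^+)+c_-\nabla U(w^-)$.

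The proof is in Appendix B.1. The second lemma implements switching with a single function, by adding $2N$ *clock* coordinates to each block.

**Lemma 4.2 (Clock).** There is $c_0>0$, depending only on $p,\lambda,\beta,\eta$, with the following property. Let $g_1,\dots,g_p$ be $L$-smooth, with $g_i(0)=0$ and $\nabla g_i(0)=0$. Let $N,T_0\ge1$ be integers and $R=c_0\sigma\sqrt N$. Then there are an $L$-smooth function $g(u,w)$, with $u\in(\mathbb R^{2N})^p$, a point $u_0$, and an event of probability at least $1-6pT_0e^{-c_0N}$ that depends only on the noise in the $u$ coordinates.

On this event, for every initial $w$ and all inputs to $w$, the $w$ part of (3) started at $(u_0,w)$ equals the switched recursion for $T_0$ updates, as long as the latter stays in the ball $\|w\|\le R$. During this time, the iterate is within $\sigma\sqrt N/c_0$ of the minimizer of $\frac12\|\theta\|^2-g$.

The proof is in Appendix B.2.

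### 4.2 Privacy Accounting and the Threshold

Let $\varepsilon_K^*(\alpha)$ be the supremum of the privacy loss of (1) over all block dimensions, losses satisfying Assumption 3.1, regularizers, initial points, and neighboring datasets. Composition gives $\varepsilon_K^*(\alpha)\le pK\varepsilon_0$.

**Theorem 4.3.** The following hold for all $K\ge1$ and $\alpha>1$.

1) If $\rho<1$, then, with $c=1-h(1-\rho)$,
$$\varepsilon_K^*(\alpha)\le p\,\varepsilon_0\min\Big\{K,\frac{1+c}{1-c}\Big\}.$$
For $B=1$, $\varepsilon_K^*(\alpha)$ is at least $1/20$ of this bound.

2) If $\rho\ge1$, then $\varepsilon_K^*(\alpha)\ge pK\varepsilon_0/B$. In particular, $\varepsilon_K^*(\alpha)=pK\varepsilon_0$ for $B=1$.

*Proof Sketch.* For $\rho<1$, a sweep contracts the largest block distance between two runs by the factor $c$. For $\rho\ge1$, Lemma 4.1 with $U(x)=x^2/2$ gives a switched recursion that retains the sum of all its inputs. In full-batch training, this sum is a sufficient statistic for the record. Lemma 4.2 realizes the recursion with one loss. Appendix C.1 gives the full proof.

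### 4.3 Dimension and Convergence of Privacy Loss

A random walk on a line needs a growing radius $R$, so the example above needs a dimension polynomial in $T$. We now reduce the dimension to a logarithm.

Call laws $P,P'$ *$(\mu,\delta)$-distinguishable* if, for every $x\in\mathbb R$, some event $E$ satisfies
$$P(E)\le\Phi(x)+\delta,\qquad P'(E)\ge\Phi(x+\mu)-\delta .$$
Up to $\delta$, they are then as easy to tell apart as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. By Gaussian composition [Dong et al., 2022], even an adversary who sees every iterate cannot beat the testing curve with $\mu=\gamma\sqrt{pK}$.

**Theorem 4.4.** Let $\rho>1$ and $\tau\in(0,1)$. There is $C=C(p,\lambda,\beta,\eta,\tau)$ such that the following holds for every $\sigma>0$, integer $T_0\ge2$, and $\delta\in(0,1/2)$. There is a loss of the form (2), with equal blocks and dimension
$$d\le C\log(T_0/\delta),$$
and an initial point within $C\sigma\sqrt d$ of the minimizer of $f(\cdot\,;0)$, such that the outputs on $D$ and $D'$ are
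$$\big((1-\tau)\,\gamma\sqrt{pK/B},\ \delta\big)\text{-distinguishable}$$
whenever $\gamma\le1$ and $pBK\le T_0$. The function $g$ and the initial point do not depend on $S_g,n,b$ or $K$.

*Proof Sketch.* We replace the line by a curve of exponential length on a sphere. The sensors move the iterate along the curve, so its position records the sum of their inputs. The curve is an orbit of a group of rotations, and hence looks the same at every position. In a frame moving along it, the recursion is a small perturbation of a stable linear system. Gaussian isoperimetry then gives the testing bound. Appendix C.2 gives the full proof.

The next theorem limits the leakage in low dimension, at every condition number.

**Theorem 4.5.** Let $B=1$ and $r_i=0$, and let the loss satisfy Assumption 3.1. Suppose the initial point is within $A\sigma\sqrt d$ of the empirical minimizer for one of two neighboring datasets. Then, for every $K$, the two output laws satisfy
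$$\mathrm{TV}\le\gamma\,e^{Cd},\qquad C=C(p,\lambda,\beta,\eta,A).$$

The proof is in Appendix C.3. For $B=1$, $\gamma=(pK)^{-1/2}$, and small fixed $\tau,\delta$, Theorem 4.4 gives constant total variation distance. Theorem 4.5 shows that this requires $d=\Omega(\log K)$.

For example, fix $S_g$ and $\sigma$, and use full batches with $\rho>1$. Then $O(\log n)$ parameters and $O(n^2)$ epochs suffice to identify a record with 99% accuracy. Noisy gradient descent on the same loss keeps the total variation distance at $O(1/n)$ for all time [Bok et al., 2024].

With a single loss and $r_i=0$, (1) is the cyclic block Langevin algorithm. Define its mixing time as the least number of sweeps after which every start within $A\sigma\sqrt d$ of the minimizer is within total variation $1/4$ of the stationary law of a sweep.

**Corollary 4.6.** Fix $p,\lambda,\beta,\eta$ and a sufficiently large constant $A$. For equal blocks and $d\to\infty$, the worst-case mixing time over $\lambda$-strongly convex, $\beta$-smooth losses is $O(\log d)$ if $\rho<1$, and $e^{\Theta(d)}$ if $\rho>1$.

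The proof is in Appendix C.4.

## 5 Discussion and Future Works

**Comparison with the DP-MBCD Accountant.** In our examples, each block update is Lipschitz in its own block with constant $L_F=1-\eta\lambda<1$, and the proximal map is the identity. In Theorem 4.6 of Chen and Liu [2025], with the constants of their Lemma C.3, every batch that omits the differing record multiplies the running bound by at most $L_F^2$. For $B\ge2$, the bound summed over blocks is thus at most $p\varepsilon_0/(1-L_F^2)$ for all $K$. This contradicts Theorem 4.3 when $\rho\ge1$.

The step that fails is treating the other blocks as fixed. They depend on the data and pass that information back. The conclusion also holds for infinitely differentiable losses. Mollifying $g$ preserves $L$-smoothness and changes $\nabla g$ uniformly little, so by composition it changes the output laws arbitrarily little in total variation.

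**Comparison with Gradient Descent.** For simultaneous updates, the bound in Theorem 4.3(1) holds with $c=1-\eta\lambda=1-h(1-L)$ [Bok et al., 2024]. The cyclic order replaces $L$ by $\sqrt p\,L$. Our lower bounds show that this factor cannot be reduced.

**Scope and Further Extensions.** Our losses are worst-case constructions that depend on $\eta$ and $\sigma$. The constants in the dimension bounds are not optimized and depend on the step size. For mini-batches the threshold is exact, but the upper and lower growth rates above it differ by a factor $B$. We do not treat time-varying noise or randomly permuted blocks.

## 6 Conclusion

With constant noise and a constant step size at most $2/(\lambda+\beta)$, noisy cyclic block coordinate descent has a privacy bound uniform in time and dimension exactly when the condition number is below $(\sqrt p+1)/(\sqrt p-1)$. At and above that value, no full-batch accountant that relies only on strong convexity, smoothness, and sensitivity can improve on composition.

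## A Notation Table

| Symbol | Meaning |
|---|---|
| $p,\ d$ | Number of blocks, total dimension |
| $K,\ B,\ T$ | Epochs, batches per epoch, block updates |
| $m,\ L,\ h$ | $(\beta+\lambda)/2$, $(\beta-\lambda)/(\beta+\lambda)$, $\eta m$ |
| $\rho,\ c$ | $\sqrt p\,L$, $1-h(1-\rho)$ |
| $\Delta,\ \gamma,\ \varepsilon_0$ | Sensitivity, signal-to-noise ratio, and privacy loss of one update |
| $u,\ a$ | Clock and sensor coordinates |

Block indices are taken modulo $p$.

## B Constructions

### B.1 Proof of Lemma 4.1

In $\mathbb R^p$, let $e_i$ be the $i$-th basis vector. The vectors $v_\pm=(\mathbf 1/\sqrt p\pm e_i)/(2\sqrt{c_\pm})$ are orthonormal, and
$$w^\pm=\frac{x_\pm}{\sqrt{pc_\pm}},\qquad x_\pm=\sum_j(v_\pm)_jw_j .$$
After an orthogonal change of variables, $G_i^U$ is therefore a sum of two functions of separate variables, $\pm\sqrt p\,c_\pm U(x_\pm/\sqrt{pc_\pm})$. Each is $(\nu/\sqrt p)$-smooth, and hence so is their sum. The gradient formula follows from $\partial w^\pm/\partial w_i=\pm\mathbf I/\sqrt p$. ∎

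### B.2 Proof of Lemma 4.2

We use the following theorem [Wells, 1973; Azagra et al., 2018, Proposition 3.2 and Theorem 3.4]. Values $g(x)$ and vectors $G(x)$ given on any subset of a Euclidean space extend to an $L$-smooth function, with gradient $G$ on that subset, if and only if all pairs satisfy
$$g(x)-g(y)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac L4\|x-y\|^2-\tfrac1{4L}\|G(x)-G(y)\|^2\ge0. \tag{4}$$

**Step 1: a pair whose law reveals the last update.** Let $q_0(x,y)=\frac L4(\frac12x^2+xy)$. Then $\|\nabla^2q_0\|\le L/2$, and
$$\mathsf H=\mathbf I-\nabla^2q_0=\begin{pmatrix}1-L/4&-L/4\\-L/4&1\end{pmatrix}\succ0 .$$
Run (3) with $g=q_0$ and Gaussian inputs, updating $x$ and $y$ alternately.

Without noise, updating coordinate $j$ of $z=(x,y)$ lowers $z^\top\mathsf Hz$ by $h(2-h\mathsf H_{jj})(\mathsf Hz)_j^2$. Two consecutive updates therefore form a strict contraction in the $\mathsf H$-norm. So the noisy recursion has a periodic Gaussian regime, with law $\mathcal N(0,\sigma^2\Sigma_x)$ after an $x$-update and $\mathcal N(0,\sigma^2\Sigma_y)$ after a $y$-update. Both laws are nondegenerate, because both coordinates receive fresh noise.

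We claim that $\Sigma_x\ne\Sigma_y$. Otherwise, one law $\mathcal N(0,\sigma^2\Sigma)$ is invariant under each update. The $x$-update leaves $y$ fixed, so invariance forces
$$x\mid y\ \sim\ \mathcal N\Big(-\frac{\mathsf H_{12}}{\mathsf H_{11}}\,y,\ \frac{\sigma^2}{h\mathsf H_{11}(2-h\mathsf H_{11})}\Big).$$
Hence $(\Sigma^{-1})_{12}=h\mathsf H_{12}(2-h\mathsf H_{11})$. The $y$-update likewise gives $(\Sigma^{-1})_{12}=h\mathsf H_{12}(2-h\mathsf H_{22})$. These values differ, which proves the claim.

Choose a unit vector $v\in\mathbb R^2$ for which $s_x=(v^\top\Sigma_xv)^{1/2}$ and $s_y=(v^\top\Sigma_yv)^{1/2}$ differ. Put $\omega=|s_x-s_y|/3$.

**Step 2: separated phases.** For each $i$, take a group of $N$ such pairs, with $x$ in block $i-1$ and $y$ in block $i$. These coordinates form $u$. Let $q(u)$ be the sum of $q_0$ over all pairs. Let $\psi_i(u)$ be the Euclidean norm of the $N$ numbers $v_1x+v_2y$ in group $i$. This function is 1-Lipschitz.

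Run (3) with $g=q$. Start the pairs independently, with covariance $\sigma^2\Sigma_x$ in group 1 and $\sigma^2\Sigma_y$ elsewhere. Just before any update of block $i$, the pairs in group $i$ have covariance $\sigma^2\Sigma_x$, and all others have covariance $\sigma^2\Sigma_y$. For a large constant $C_1$, let $\mathcal C_i$ be the set of $u$ satisfying
$$\|u\|\le C_1\sigma\sqrt N,\qquad \Big|\frac{\psi_i(u)}{\sigma\sqrt N}-s_x\Big|\le\omega,\qquad \Big|\frac{\psi_j(u)}{\sigma\sqrt N}-s_y\Big|\le\omega\quad(j\ne i).$$

By chi-square tail bounds, $u\notin\mathcal C_i$ at such a time with probability at most $(2p+1)e^{-c_0N}$, for small enough $c_0$. A union bound over times $0,\dots,T_0$ gives failure probability at most $6pT_0e^{-c_0N}$. By averaging, some deterministic start $u_0$ achieves this bound. The event in the lemma is that no failure occurs.

Comparing values of $\psi_i$ shows that distinct sets $\mathcal C_i,\mathcal C_j$ are at distance at least $\omega\sigma\sqrt N$. Taking $c_0\le\omega/5$ makes this at least $5R$.

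**Step 3: extension.** On $\mathcal C_i\times\{\|w\|\le R\}$, prescribe the value and gradient of $q(u)+g_i(w)$. The left side of (4) splits into a $u$ part and a $w$ part.

For a quadratic, the first three terms of (4) cancel. So the $u$ part is at least $\frac{3L}{16}\|u-u'\|^2$.

If both points have the same index $i$, the $w$ part is nonnegative because $g_i$ is $L$-smooth. If their indices differ, the bounds $|g_i|\le LR^2/2$ and $\|\nabla g_i\|\le LR$ show that the $w$ part is at least $-4LR^2$. In that case the $u$ part is at least $\frac{75}{16}LR^2$. Thus (4) holds, and an $L$-smooth extension $g$ exists.

On the $i$-th set, $\nabla g=(\nabla q(u),\nabla g_i(w))$. Induction on the updates gives the asserted agreement. On these sets we also have $\|\theta-\nabla g(\theta)\|\le2\|\theta\|$. Since $\frac12\|\theta\|^2-g$ is $(1-L)$-strongly convex, the distance to its minimizer is at most $2(C_1+c_0)\sigma\sqrt N/(1-L)$. Decreasing $c_0$ if necessary finishes the proof. ∎

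### B.3 A Long Attracting Curve

**Lemma B.1.** There is an absolute constant $C_2$ such that the following holds for $\Lambda\ge2$, $k\ge C_2\log\Lambda$, and $\rho'>1$. There are a skew-symmetric $J$ on $\mathbb R^{2k}$ and a vector $v$ with $\|J\|\le2$ and $\|v\|=\|Jv\|=1$. Write $O_s=\exp(sJ)$ and $\Gamma(s)=O_sv$. Let $\operatorname{pos}(x)$ be the least $s\in[-\Lambda,\Lambda]$ that minimizes $\|x-\Gamma(s)\|$.

There are also a $\rho'$-smooth function $U$, with $U(0)=0$ and $\nabla U(0)=0$, and a smooth function $\phi$ with values in $[-1,1]$, defined on a ball about 0 whose radius depends only on $\rho'$. For $y$ in this ball and $|s|\le\Lambda-1$,
$$\operatorname{pos}(O_s(v+y))=s+\phi(y),\qquad \nabla U(O_s(v+y))=\Gamma(s+\phi(y)). \tag{5}$$
Moreover, $\phi(0)=0$, $\nabla\phi(0)=Jv$, and the first two derivatives of $\phi$ are bounded by absolute constants.

*Proof.* Identify $\mathbb R^{2k}$ with $\mathbb C^k$. Let $v=(1,\dots,1)/\sqrt k$ and $J_0=\operatorname{diag}(\mathrm i\omega_j)$, with the $\omega_j$ independent and uniform on $[1,2]$. Then
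$$\|\exp(sJ_0)v-v\|^2=2-2\varphi(s),\qquad \varphi(s)=\frac1k\sum_j\cos(\omega_js).$$
For $|s|\le\pi/2$, this is at least $(2s/\pi)^2$. For $s\ge\pi/2$, we have $|\mathbb E\varphi(s)|\le|\sin(s/2)|/(s/2)\le0.91$.

The function $\varphi$ is 2-Lipschitz. Apply Hoeffding's inequality with deviation $0.02$ on a grid of spacing $0.01$. For large $C_2$, some choice of frequencies has $\varphi\le0.95$ throughout $[\pi/2,2\Lambda]$. Put $J=J_0/\|J_0v\|$. Since $1\le\|J_0v\|\le2$,
$$\|\Gamma(t)-\Gamma(s)\|\ge\tfrac14\min\{|t-s|,1\}\qquad(|s|,|t|\le\Lambda).$$

Let $x^\perp$ be orthogonal to $\Gamma'(s)$, and write $\mathsf d=\|\Gamma(t)-\Gamma(s)\|$. Since $\|\Gamma''\|\le2$,
$$\langle x^\perp,\Gamma(t)-\Gamma(s)\rangle\le\|x^\perp\|\min\{|t-s|^2,\mathsf d\}\le16\|x^\perp\|\,\mathsf d^2. \tag{6}$$
Let $\mathcal K$ be the convex hull of $0$ and $\Gamma([-\Lambda,\Lambda])$, and define
$$U(x)=\max_{z\in\mathcal K}\Big\{\langle x,z\rangle-\frac{\|z\|^2}{2\rho'}\Big\}.$$
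Then $\nabla U(x)$ is the projection of $\rho'x$ onto $\mathcal K$. So $U$ is $\rho'$-smooth, and $U$ and $\nabla U$ vanish at 0.

Take $x=\Gamma(s)+x^\perp$ with $\|x^\perp\|\le(\rho'-1)/(32\rho')$. By (6),
$$\|x-\Gamma(t)\|^2\ge\|x^\perp\|^2+(1-32\|x^\perp\|)\,\mathsf d^2,$$
so $\operatorname{pos}(x)=s$. Next, $\langle\rho'x-\Gamma(s),z-\Gamma(s)\rangle$ is at most $(-(\rho'-1)/2+16\rho'\|x^\perp\|)\mathsf d^2$ for $z=\Gamma(t)$, and at most $-(\rho'-1)+\rho'\|x^\perp\|$ for $z=0$. Both bounds are nonpositive, so $\nabla U(x)=\Gamma(s)$.

Finally, solve $\langle v+y,\Gamma'(\phi)\rangle=0$ for $\phi$ near 0. At $(y,\phi)=(0,0)$, the left side vanishes, its $\phi$-derivative is $-1$, and its $y$-gradient is $Jv$. For $\|y\|\le1$, its derivatives up to third order have operator norms bounded by absolute constants. The implicit function theorem gives $\phi(y)$ on a ball of absolute radius, with the stated derivatives.

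The vector $O_s(v+y)-\Gamma(s+\phi(y))$ is orthogonal to $\Gamma'(s+\phi(y))$ and has norm $O(\|y\|)$. Shrinking the ball in terms of $\rho'$ gives (5). ∎

## C Privacy Loss Analysis

### C.1 Proof of Theorem 4.3

**Upper bound.** By joint convexity of $\exp((\alpha-1)D_\alpha)$, it suffices to treat a fixed schedule. Let $\rho<1$, and let $\bar K=BK$ be the number of sweeps. Define
$$R_l=\frac{\Delta}{1-c}\big(1-c^{\bar K-l}\big),\qquad u_l=cR_{l-1}+\Delta-R_l=\Delta(1+c)c^{\bar K-l}.$$
The sequence $R_l$ decreases to $R_{\bar K}=0$.

We couple the runs on the two datasets so that, after its update in sweep $l$, each block differs by at most $R_l$. Inductively, all blocks differ by at most $R_{l-1}$ during that sweep. Before noise is added, the two updated blocks therefore differ by at most
$$(1-h)R_{l-1}+hL\sqrt p\,R_{l-1}+\Delta=cR_{l-1}+\Delta .$$
Give the second run the noise of the first, plus a shift toward the first run. Let the length of the shift be the smaller of $u_l$ and this gap. The gap falls to at most $R_l$, and the proximal map does not increase it. The two outputs therefore coincide.

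Each shift is determined by the earlier shifted noises, since the earlier unshifted noises can be recovered from them recursively. The two true output laws are the images of the shifted and unshifted noise sequences under one map, namely the algorithm on the second dataset. Data processing and adaptive composition [Mironov, 2017] bound the privacy loss by
$$\frac{\alpha p}{2\sigma^2}\sum_{l=1}^{\bar K}u_l^2\le p\,\varepsilon_0\frac{1+c}{1-c}.$$

**Lower bounds.** Let $\nu=\min\{\rho,1\}$, and apply Lemma 4.1 to $U(x)=\nu x^2/2$ on the sensors. The resulting functions are $L$-smooth. Index sensor values by the time at which they are written, with $a_t=0$ for $t\le0$. If $\zeta_t$ is the input, the switched recursion is
$$a_t=\sum_{j=1}^p\pi_j(\nu)\,a_{t-j}+\zeta_t,\qquad \pi_j(\nu)=\frac{h\nu}p+(1-h)\mathbf 1\{j=p\}. \tag{7}$$

Apply Lemma 4.2 with $T_0=T$, and let $N\to\infty$. Then $R\to\infty$, and the clock's failure probability tends to zero. On both datasets, the output law of the sensors converges in total variation to that of (7). Rényi divergence is lower semicontinuous under this convergence [van Erven and Harremoës, 2014]. So $\varepsilon_K^*(\alpha)$ is at least the divergence of any statistic of the final state of (7).

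Let $\vartheta\in(0,1]$ solve $\sum_j\pi_j(\nu)\vartheta^{-j}=1$. Put $q_j=\sum_{l=j}^p\pi_l(\nu)\vartheta^{j-1-l}$ and $q_{p+1}=0$. Then $q_1=1$ and $\vartheta q_j=\pi_j(\nu)+q_{j+1}$. Hence $Z_t=\sum_{j=1}^pq_ja_{t+1-j}$ satisfies
$$Z_t=\vartheta Z_{t-1}+\zeta_t,$$
and $Z_T$ is a function of the final state.

If $\rho\ge1$, then $\vartheta=1$. For every schedule, $Z_T$ has law $\mathcal N(0,T\sigma^2)$ under $D$ and $\mathcal N(pK\Delta,T\sigma^2)$ under $D'$. The divergence is $pK\varepsilon_0/B$.

Now let $\rho<1$ and $B=1$. The weights $\pi_j(\nu)/c$ form a probability distribution on $\{1,\dots,p\}$ with mean at least $p/2$. Jensen's inequality gives $\vartheta\ge c^{2/p}$. The divergence of $Z_T$ is therefore
$$\varepsilon_0\frac{\big(\sum_{t=0}^{T-1}\vartheta^t\big)^2}{\sum_{t=0}^{T-1}\vartheta^{2t}}\ge\varepsilon_0\sum_{t=0}^{pK-1}c^{2t/p}\ge p\varepsilon_0\,c\,\frac{1-c^{2K}}{1-c^2}\ge p\varepsilon_0\,\frac{c(1-e^{-1})}{4}\min\Big\{K,\frac{1+c}{1-c}\Big\}.$$
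The second inequality uses $\sum_{t=0}^{p-1}c^{2t/p}\ge pc$, by the arithmetic–geometric mean inequality. For $c\ge1/3$, the prefactor exceeds $1/20$.

For $c<1/3$, the upper bound is below $2p\varepsilon_0$. Take $g=0$. The sensors are then $p$ independent autoregressions with coefficient $1-h\ge0$, and each has divergence at least $\varepsilon_0$. ∎

### C.2 Proof of Theorem 4.4

We prove the statement with $1-3\tau$ in place of $1-\tau$, which suffices. Constants may depend on $p,\lambda,\beta,\eta,\tau$, but not on $k$, $T_0$, or $\delta$. Replacing $g$ by $s^2g(\cdot/s)$ scales the iterates, $\sigma$, and $\Delta$ by $s$, and preserves $L$-smoothness. We may therefore choose $\sigma$ freely, and we do so in Step 5.

**Step 1: the switched functions.** Apply Lemma B.1 with $\Lambda=4T_0$ and $\rho'=(1+\rho)/2$. Block $i$ contains a sensor $a_i$ and a vector $w_i\in\mathbb R^{2k}$. Let $\chi$ be a fixed smooth radial cutoff, equal to 1 up to radius $2\sqrt p$ and to 0 beyond radius $3\sqrt p$. Define
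$$g_i(a,w)=G_i^{\nu x^2/2}(a)+G_i^U(w)+\kappa\,\chi(a,w)\,a_{i-1}\langle w_i,Jw_{i-1}\rangle,\qquad \nu=1-\tau\kappa .$$
The first two terms use separate variables, so their sum is $(\rho'/\sqrt p)$-smooth. The Hessian of the last term has norm at most $\kappa$ times a constant depending only on $p$. Fix $\kappa\in(0,1]$ small enough that $g_i$ is $L$-smooth. Both $g_i$ and its gradient vanish at 0.

Where $\chi=1$, the last term adds $h\kappa a_{i-1}Jw_{i-1}$ to the update of $w_i$, and nothing to the update of $a_i$. Again index values by the time at which they are written. Start with $a_t=0$ and $w_t=\Gamma(s_0)$ for $t\le0$, where $s_0=0$.

**Step 2: a moving frame.** Put $q_j=\sum_{l=j}^p\pi_l(1)$ and $Q=\sum_jq_j$. For $Y=(y^1,\dots,y^p)\in(\mathbb R^{2k})^p$, let
$$\ell(Y)=Q^{-1}\sum_jq_j\langle Jv,y^j\rangle .$$
We represent the state at time $t$ by a position $s_t$ and a deviation $X_t=(A_t,Y_t)$, listing the newest block first:
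$$A_t=(a_t,\dots,a_{t-p+1}),\qquad w_{t+1-j}=O_{s_t}(v+y_t^j). \tag{8}$$
Initially $X_0=0$. For small $X=((a^1,\dots,a^p),Y)$ and an input $\omega=(\zeta,\xi)$, define
$$a^0=\sum_j\pi_j(\nu)a^j+\zeta,$$
$$y^0=(1-h)y^p+h\sum_\pm c_\pm\big[\Gamma(\phi(y^\pm))-v\big]+h\kappa a^1J(v+y^1)+\xi,$$
where $y^\pm=(\sqrt p\,\bar y\pm y^p)/(\sqrt p\pm1)$. With $\widetilde Y=(y^0,\dots,y^{p-1})$, set
$$H(X,\omega)=\ell(\widetilde Y),\qquad F(X,\omega)=\Big((a^j)_{j=0}^{p-1},\ \big(O_{-H(X,\omega)}(v+y^j)-v\big)_{j=0}^{p-1}\Big).$$

By Lemma 4.1 and (5), a switched update with input $(\zeta_t,O_{s_{t-1}}\xi_t)$ writes the block $(a^0,O_{s_{t-1}}(v+y^0))$. It therefore preserves (8) with
$$X_t=F(X_{t-1},\omega_t),\qquad s_t=s_{t-1}+H(X_{t-1},\omega_t), \tag{9}$$
provided $X_{t-1}$ is small and $|s_{t-1}|\le\Lambda-1$. Under the same conditions at time $T$, the adversary can compute
$$\hat s=Q^{-1}\sum_jq_j\operatorname{pos}(w_{T+1-j})=s_T+\Psi(X_T),\qquad \Psi(X)=Q^{-1}\sum_jq_j\phi(y^j).$$

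The maps $F,H,\Psi$ vanish at 0. They are built from $\phi$, from $O_s$, and from bounded linear and bilinear maps. So their first two derivatives are bounded on a ball about 0, with both the bound and the radius independent of $k$.

**Step 3: the linearized system.** At 0, the linearization of $y^0$ is
$$(1-h)y^p+h\langle Jv,\bar y\rangle Jv+h\kappa a^1Jv+\xi .$$
That of the new $Y$ is $\widetilde Y-\ell(\widetilde Y)(Jv,\dots,Jv)$. Write the linearization of $F$ as $\mathsf AX+\mathsf B\omega$. The operator $\mathsf A$ acts on three components.

- On the sensors, it is a companion matrix with nonnegative coefficients of sum $1-h(1-\nu)<1$. Its spectral radius is below 1.
- On the components of $Y$ along $Jv$, it is $\mathsf P-\mathbf 1q^\top/Q$, plus an input from the sensors. Here $\mathsf P$ is the stochastic companion matrix with positive first row $(\pi_j(1))_j$. It is primitive, with stationary vector $q/Q$. So $\mathsf P-\mathbf 1q^\top/Q$ has spectral radius below 1.
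- On the components of $Y$ orthogonal to $Jv$, it has norm at most 1, and its $p$-th power is $(1-h)\mathbf I$.

The first two components form a block triangular $2p\times2p$ matrix that does not depend on $k$. Hence $\sum_{t\ge0}\|\mathsf A^t\|\le C$.

In the linearized system, $\ell(Y_t)=0$ for all $t$. Since $q_1=1$ and $q_j=\pi_j(1)+q_{j+1}$, the linearization of $H$ is
$$\ell(Y)+Q^{-1}\big(h\kappa a^1+\langle Jv,\xi\rangle\big).$$
The linearization of $\Psi$ is $\ell(Y)$. Summing (7) over time gives
$$\sum_{t=1}^T\zeta_t=h(1-\nu)\sum_{t=1}^Ta_{t-1}+\ell'(A_T),$$
for a fixed linear form $\ell'$ with coefficients in $[0,1]$. Our test statistic is
$$S=\ell'(A_T)+\tau Q\,\hat s .$$
Because $1-\nu=\tau\kappa$, its value in the linearized system is exactly
$$S^{\rm lin}(\omega)=\sum_{t=1}^T\big(\zeta_t+\tau\langle Jv,\xi_t\rangle\big). \tag{10}$$

**Step 4: the nonlinear error.** On a ball of small radius $r$, each of $F,H,\Psi$ differs from its linearization by a $Cr$-Lipschitz remainder. Compose each remainder with the projection onto that ball. This gives a *modified system*, defined for all inputs, which agrees with (9) on the ball. Let $\widetilde S(\omega)$ be the value of $\ell'(A_T)+\tau Q(s_T+\Psi(X_T))$ in this system.

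If $E$ is the modified remainder of $F$, then
$$X_t=\sum_{j=1}^t\mathsf A^{t-j}\big(\mathsf B\omega_j+E(X_{j-1},\omega_j)\big). \tag{11}$$
Let $\|\cdot\|_*$ denote either the sum or the maximum over time of Euclidean norms. For two input sequences, (11) gives
$$\|X-X'\|_*\le C\|\omega-\omega'\|_*+Cr\|X-X'\|_* .$$
For small $r$, it follows that
$$\|X-X'\|_*\le M\|\omega-\omega'\|_*, \tag{12}$$
with $M$ independent of $r,k,T$.

In the sum norm, each sequence of remainders is now a $Cr$-Lipschitz function of $\omega$. By (11), so is $X-X^{\rm lin}$, where $X^{\rm lin}$ is the linearized trajectory. The difference $\widetilde S-S^{\rm lin}$ is a sum over time of uniformly bounded linear forms in these sequences. Hence we can fix $r\le1$ so small that the smallness conditions of Step 2 hold on the ball, $|H|\le1$ there, and
$$\big|(\widetilde S-S^{\rm lin})(\omega)-(\widetilde S-S^{\rm lin})(\omega')\big|\le\tau\sum_t\|\omega_t-\omega_t'\| .$$

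Together with (10), this gives two properties:

(i) $\widetilde S$ is $(1+2\tau)\sqrt T$-Lipschitz in the Euclidean norm.

(ii) Increasing any $\zeta_t$ by $x>0$ increases $\widetilde S$ by at least $(1-\tau)x$.

**Step 5: coupling with the algorithm.** Choose $k=\lceil C\log(T_0/\delta)\rceil$ large enough for Lemma B.1 and for $T_0e^{-k}\le\delta/2$. Set
$$\sigma=\frac{r}{5(M+1)\sqrt k}.$$

Fix a dataset and a schedule. Draw the $\omega_t$ independently from $\mathcal N(0,\sigma^2\mathbf I_{2k+1})$, and add $\Delta$ to $\zeta_t$ whenever the batch contains the nonzero record. Run the modified system, and feed $(\zeta_t,O_{s_{t-1}}\xi_t)$ to the switched recursion. Since $O_{s_{t-1}}$ is orthogonal and determined by the past, these inputs have exactly the law required by (3).

For $\gamma\le1$, Gaussian concentration shows that, with probability at least $1-\delta/2$,
$$\max_{t\le T}\|\omega_t\|\le\sigma\big(\sqrt{2k+1}+\sqrt{2k}+1\big)\le\frac r{M+1}.$$
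On this event, (12) in the maximum norm, with $\omega'=0$, keeps every $(X_{t-1},\omega_t)$ and $X_T$ in the ball of radius $r$. Also $|s_t-s_0|\le T_0$. The modified system thus describes the switched recursion exactly, and the state has norm at most $\sqrt p+r<2\sqrt p$.

Apply Lemma 4.2 with
$$N=\Big\lceil\frac{4p}{(c_0\sigma)^2}+\frac1{c_0}\log\frac{12pT_0}\delta\Big\rceil=O(k).$$
Then $R\ge2\sqrt p$, and the clock fails with probability at most $\delta/2$. We obtain a loss (2) in dimension $d=p(2N+2k+1)=O(k)$, with an initial point within $C\sigma\sqrt d$ of the minimizer. For either dataset and every schedule, the statistic $S$ of the output equals $\widetilde S$ with probability at least $1-\delta$.

**Step 6: the test.** Let $\omega$ be the centered Gaussian input sequence. Let $\omega^*$ be the shift under $D'$, which adds $\Delta$ to $pK$ sensor inputs. By (ii), $\widetilde S(\omega)$ has no atoms. Given $x$, choose $y$ such that $\mathcal E=\{\widetilde S\ge y\}$ has probability $\Phi(x)$. Put
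$$\varrho=\frac{(1-\tau)pK\Delta}{(1+2\tau)\sqrt T}.$$
By (i) and (ii), if $\omega$ is within distance $\varrho$ of $\mathcal E$, then $\omega+\omega^*\in\mathcal E$.

The Gaussian isoperimetric inequality [Borell, 1975] states that the $\varrho$-neighborhood of a set of $\mathcal N(0,\sigma^2\mathbf I)$-measure $\Phi(x)$ has measure at least $\Phi(x+\varrho/\sigma)$. Here
$$\varrho/\sigma\ge(1-3\tau)\gamma\sqrt{pK/B}.$$
By Step 5, the event $\{S\ge y\}$ has the required probabilities. It does not depend on the schedule, so the result also holds for random schedules. ∎

### C.3 Proof of Theorem 4.5

Rescale so that $\sigma=1$. We may assume $\gamma\le1$, since otherwise the bound is trivial. Let $f$ be the empirical loss whose minimizer is near the initial point, translated to have minimum 0 at 0. Let $P$ be the kernel of one sweep on this dataset, and $P'$ that on its neighbor. The function $V=\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz, and $V(\theta)\ge\sqrt{\lambda/2}\,\|\theta\|$.

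**Drift.** Let $\theta^+$ be the result of a noise-free sweep on $f$. As in Beck and Tetruashvili [2013], smoothness and strong convexity give
$$f(\theta^+)\le f(\theta)-\Big(\frac1\eta-\frac\beta2\Big)\|\theta^+-\theta\|^2,$$
$$\sqrt{2\lambda f(\theta)}\le\|\nabla f(\theta)\|\le\Big(\frac1\eta+\sqrt p\,\beta\Big)\|\theta^+-\theta\| .$$
Since $1/\eta-\beta/2\ge\lambda/2$, we get $V(\theta^+)\le\vartheta V(\theta)$ for a constant $\vartheta\in(0,1)$.

Each block update is 3-Lipschitz in $\theta$. So a sweep with noise $\xi$, on either dataset, ends within $C(\|\xi\|+1)$ of $\theta^+$. With $b_0=C\sqrt d$,
$$(PV^2)^{1/2}\le\vartheta V+b_0,\qquad P'V\le\vartheta V+b_0. \tag{13}$$

**Minorization.** The density of $P(\theta,\cdot)$ at $\theta'$ is
$$(2\pi)^{-d/2}\exp\Big(-\frac12\sum_i\big\|\theta_i'-\theta_i+\eta\nabla_if(\theta'_{<i},\theta_{\ge i})\big\|^2\Big).$$
If $V(\theta)\le4b_0/(1-\vartheta)$ and $\theta'\in[0,1]^d$, both points have norm $O(\sqrt d)$. The density is then at least $\pi_0=e^{-Cd}$. On this sublevel set, $P(\theta,\cdot)$ therefore dominates $\pi_0$ times the uniform law on the cube.

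**Contraction.** We use the following case of Hairer and Mattingly [2011, Theorems 1.2 and 1.3]. Suppose $PV\le\vartheta V+b_0$, and $P(\theta,\cdot)$ dominates $\pi_0$ times a fixed probability law whenever $V(\theta)\le4b_0/(1-\vartheta)$. Then $P$ has a unique stationary law. It also contracts differences of probability laws by the factor $1-\pi_0(1-\vartheta)/8$ in the norm
$$\|\mu\|_W=\int W\,d|\mu|,\qquad W=1+\frac{\pi_0V}{2b_0}.$$
In their notation, this is the choice $\alpha_0=\pi_0/2$ and $\gamma_0=(3+\vartheta)/4$.

Composition gives $D_2(P'(\theta,\cdot)\,\|\,P(\theta,\cdot))\le p\gamma^2$. By Cauchy–Schwarz and (13),
$$\|P'(\theta,\cdot)-P(\theta,\cdot)\|_W\le\big(PW^2(\theta)\big)^{1/2}\big(e^{p\gamma^2}-1\big)^{1/2}\le C\gamma\,W(\theta).$$
By (13) and the assumption on the initial point, $\mathbb EW\le C$ at all times along the $P'$ chain. Finally,
$$P'^K-P^K=\sum_{l=0}^{K-1}P'^{\,l}(P'-P)P^{K-1-l}.$$
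Summing the geometric series bounds the distance between the output laws by $C\gamma/\pi_0\le\gamma e^{C'd}$. ∎

### C.4 Proof of Corollary 4.6

Appendix C.3 gives a unique stationary law. By (13), its mean distance from the minimizer is $O(\sigma\sqrt d)$. Both this law and the allowed starts therefore have bounded expectation of $W$. The contraction in $\|\cdot\|_W$ gives mixing time $e^{O(d)}$ for every $\rho$.

Let $\rho<1$. Couple runs from $\theta$ and $\theta'$ with the same noise for $K-1$ sweeps. As in Appendix C.1, each sweep contracts the largest block distance by $c$. In the last sweep, shifts of length at most $c^K\|\theta-\theta'\|$ make the runs coincide. Composition and Pinsker's inequality give
$$\mathrm{TV}\le\frac{\sqrt p\,c^K\|\theta-\theta'\|}{2\sigma}.$$
Averaging $\theta'$ over the stationary law gives mixing time $O(\log d)$.

Let $\rho>1$. Use the loss $f(\cdot\,;0)$ from Appendix C.2, with $\tau=\delta=0.1$, and the two starts $s_0=\pm2T_0$. The recursion for $X_t$ does not involve $s_0$, and all positions stay in $[-3T_0,3T_0]$ on the event of Step 5. That step therefore applies to both starts, which are within $C\sigma\sqrt d$ of the minimizer.

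With probability at least $0.9$, each run has $|\operatorname{pos}(w_t)-s_0|\le T_0+1<2T_0$ for all $t\le T_0$. The sign of $\operatorname{pos}(w_t)$ then identifies the start. The two laws thus remain at total variation distance at least $0.8$, so they cannot both be within $1/4$ of the stationary law.

For a given large $d$, take $T_0=\lfloor e^{c_1d}\rfloor$ with $c_1>0$ small enough that the construction fits in dimension $d$. Pad the blocks with independent coordinates of loss $mx^2/2$, started at 0. The mixing time is at least $\lfloor T_0/p\rfloor=e^{\Omega(d)}$. ∎
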